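# Phase Slips and Exact Computation of Optimal Fusion Strategies in Balanced Binary Relay Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider detection with equal priors in a balanced binary relay tree of height $h$. The sensors are conditionally independent and identical, with fixed positive error probabilities satisfying $\alpha_0+\beta_0<1$. All nodes of a level apply the same rule, AND or OR. Earlier work on greedy fusion restricted attention to strategies built from the pairs (AND, OR) and (OR, AND). We ask how often an exactly optimal strategy falls out of step with this pairing, an event we call a *slip*. We show that every optimal strategy has at most $\log^*h+O(1)$ slips, where $\log^*$ is the iterated logarithm. For almost all sensors the number is bounded, but for some sensors the upper bound is attained, up to an additive constant, at every even height. The same structure gives an algorithm that finds all optimal strategies with $h\,2^{O(\log^*h)}$ real arithmetic operations, whereas the direct solution of Bellman's equations takes order $2^h$. The implied constants depend on the sensors.

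## I. Introduction

In distributed detection, sensors send quantized observations through a network to a fusion center, which chooses between two hypotheses. The design of fusion rules has been studied for the *parallel network* [1], the *tandem network* [2], and the *bounded-height tree network* [3], [4].

For the *unbounded-height tree network*, most results concern rates of decay. Gubner, Chong, and Scharf [5] proved that the greedy strategy, which uses the unit-threshold likelihood-ratio test at each level, drives the error in a balanced binary relay tree to zero. Zhang *et al.* [6] showed that this error is $2^{-\Theta(\sqrt N)}$ for $N=2^h$ sensors. Kanoria and Montanari [7] treated larger degrees and alphabets.

The closest work to ours is that of Zhang, Chong, Pezeshki, Moran, and Howard [8]. They characterize the optimal string of AND and OR rules by Bellman's equations, and observe that the greedy strategy is optimal for height 2 but not for height 3. Because the explicit solution has exponential cost, they turn to approximation. For that purpose they allow only strategies made of the pairs (AND, OR) and (OR, AND), on the ground that repeating one rule indefinitely is useless.

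This restriction raises two questions:

1. How many times must an optimal strategy depart from such a pairing?
2. If the departures are rare, can Bellman's equations be solved exactly without an exponential search?

For fixed sensors, the answer to the first question is at most $\log^*h+O(1)$ (Theorem 1). The number is bounded for almost all sensors (Theorem 2), yet the iterated logarithm is attained by some sensors at all even heights (Theorem 5).

For the second question, let the sensor error pair range over a compact subset of $\{\alpha,\beta>0,\ \alpha+\beta<1\}$. Then $h\,2^{O(\log^*h)}$ real arithmetic operations suffice (Theorem 3). If the set has nonempty interior, only $\Theta(\sqrt N)$ of the $N$ strategies are optimal anywhere on it (Theorem 4).

The AND and OR maps also describe polar codes on the erasure channel, and we borrow two ideas from that literature. One is to compare strings by local rewriting [9]–[11]. The other is the formula of Drăgoi and Beiu [12] for the leading coefficient of a composition (see also [13, Thm. 22]), which is the main term of (3) below. Those works order a single probability, whereas we must improve two error probabilities at once. The slips are caused by the small corrections to the main term.

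## II. Problem Formulation

The leaves of the tree are conditionally independent sensors whose Type I and Type II error probabilities $(\alpha_0,\beta_0)$ lie in
$$\mathcal U=\{(\alpha,\beta):\alpha,\beta>0,\ \alpha+\beta<1\}.$$
All nodes at level $t$ apply a rule $\lambda_t\in\{A,O\}$, standing for AND and OR. The error pair evolves by
$$A:(\alpha,\beta)\mapsto(\alpha^2,\,2\beta-\beta^2),\qquad O:(\alpha,\beta)\mapsto(2\alpha-\alpha^2,\,\beta^2).$$
(The two labels are interchanged in the formulas of [8], which makes no difference.) A *strategy* is a word $\lambda_1\cdots\lambda_h$, read from the sensors to the root. It is *$h$-optimal* if it minimizes $\alpha_h+\beta_h$. By Bellman's principle, each suffix of an optimal strategy is optimal for the state at which it starts. Every statement below has a *mirror image*, obtained by exchanging $A$ with $O$ and $\alpha$ with $\beta$.

Logarithms are to base 2, and $\log^*h$ is the number of logarithms needed to reduce $h$ to at most 1. We describe the state by $a=\log(1/\alpha)$ and $b=\log(1/\beta)$. With $\eta(x)=-\log(1-2^{-x-1})$, the rules become
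$$A:(a,b)\mapsto(2a,\ b-1+\eta(b)),\qquad O:(a,b)\mapsto(a-1+\eta(a),\ 2b).\tag{1}$$
For $x>0$, the function $\eta$ is decreasing, and
$$\kappa\,2^{-x}\le\eta(x)\le2^{-x},\qquad \kappa=\frac1{2\ln2}>0.72.\tag{2}$$
The map $x\mapsto x-1+\eta(x)$ lies below $x$ and has derivative in $[1-2^{-x},1]$. In particular, the two coordinates evolve separately, by strictly increasing maps.

Let $a(v),b(v)$ be the coordinates reached by applying a word $v$ at $(a,b)$. Give each $O$ in $v$ the weight $2^{-i}$, where $i$ is the number of $A$'s before it. Let $\ell_a(v)$ be the sum of these weights. Let $E_a(v)$ be the same sum with each weight multiplied by $\eta(x)$, where $x$ is the first coordinate just before that letter. Define $\ell_b,E_b$ by the mirror image. If $v$ has $p$ letters $A$ and $q$ letters $O$, induction on (1) gives
$$a(v)=2^p(a-\ell_a+E_a),\qquad b(v)=2^q(b-\ell_b+E_b),\tag{3}$$
with $0\le E_a\le\ell_a$ and $0\le E_b\le\ell_b$.

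As in [8], let $\mathcal Z=\{AO,OA\}$. Encode $v\in\mathcal Z^n$ by the integer $X\in[0,2^n-1]$ whose binary digits, most significant first, are 0 for $AO$ and 1 for $OA$. Then
$$2^n\ell_a(v)=2^n-1+X,\qquad 2^n\ell_b(v)=2(2^n-1)-X.\tag{4}$$

A *run* is a maximal block of equal letters. A *repetition* is a level $t$ with $\lambda_t=\lambda_{t+1}$. A *slip* is a pair $(t,t')$ of consecutive repetitions with $t'-t$ odd. If $t'-t=2n+1$, then levels $t,\dots,t'+1$ read $A(AO)^nAA$ or its mirror image.

*Remark*: Slips measure the departure from the pairing of [8]. Cutting a word at its repetitions leaves alternating pieces, and the slips are the inner pieces of odd length. Hence, if a word with $D$ slips is divided into pairs from $\mathcal Z$ and single letters, the least possible number of single letters is between $D$ and $D+2$. A word has no slips exactly when it has the form $xvy$ with $v\in\mathcal Z^n$ for some $n\ge0$ and $|x|,|y|\le1$.

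## III. Main Results

### A. Local Exchanges

Call a state *reliable* if $a,b\ge6$. We first show that a slip near a reliable state must be long.

**Lemma 1.** *Let $v$ be a block of consecutive letters of an optimal strategy, applied at a reliable state $(a,b)$.*

1. *If $v=OA(AO)^nAAO$ with $n\ge0$, then $n>a-4$ and $a<b+4$.*
2. *The block $v$ is not $OA^kO$ with $k\ge3$.*

*Proof.* By monotonicity, no word of the same length as $v$ can increase both $a(v)$ and $b(v)$.

1) Compare $v$ with $v'=AO(OA)^nOAA$, which has the same letter counts. Summing the weights gives
$$\ell_a(v)=\tfrac32-3\cdot2^{-n-3},\qquad \ell_a(v')=\tfrac32-4\cdot2^{-n-3},\qquad \ell_b(v)=\ell_b(v')=\tfrac32 .$$
Every $O$ in $v$ after the first is applied with first coordinate at least $4(a-\frac32)\ge a$. Every $A$ in $v$ is applied with second coordinate at least $2(b-\frac32)$. By (2) and $\beta\le1/64$,
$$E_a(v)\le\tfrac32\alpha,\qquad E_b(v)\le12\beta^2\le\beta/5 .$$
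Since $v'$ begins with $A$, we have $E_b(v')\ge\eta(b)>0.72\beta$. Replacing $v$ by $v'$ therefore increases the first bracket in (3) by at least $2^{-n-3}-\frac32\alpha$, and the second by more than $\beta/2$. If $n\le a-4$, both changes are positive. Hence $n>a-4$.

Now suppose that $a\ge b+4$. Then $n>b$, so $j=\lceil b\rceil\le n$. In $v'$, change the $j$th pair of $(OA)^n$ to $AO$. This lowers $\ell_a$ and raises $\ell_b$ by $2^{-j-1}\in(\beta/4,\beta/2]$. The new word still begins with $A$, and $\beta/4\ge4\alpha$. So it improves on $v$ in both coordinates, a contradiction.

2) The case $k=3$ is part 1 with $n=0$. For $k\ge4$, take $v'=AOAOA^{k-2}$. Then
$$a(v)\le2^k(a-1+\alpha)<2^k(a-\tfrac34)\le a(v').$$
Changing $AO$ to $OA$ never decreases the second coordinate, because
$$(2\beta-\beta^2)^2-(2\beta^2-\beta^4)=2\beta^2(1-\beta)^2\ge0 .$$
Thus $b(v)\le b(OA^4OA^{k-4})$. The words $OA^4O$ and $AOAOAA$ both have $\ell_b=2$, and
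$$E_b(OA^4O)\le32\beta^2\le\beta/2<\eta(b)\le E_b(AOAOAA).$$
It follows that $b(v)<b(v')$, again a contradiction. ∎

### B. Structure of $h$-optimal Strategies

In this subsection and the next, $K\subset\mathcal U$ is compact. The positive constants $c,C$ and all implied constants depend only on $K$, and may change from line to line. Let $p_t$ and $q_t$ count the $A$'s and $O$'s in the first $t$ levels, and put $S_t=p_t-q_t$.

**Theorem 1.** *There is an integer $M=M(K)$ such that, for all $(\alpha_0,\beta_0)\in K$ and all $h$, every $h$-optimal strategy has the following properties.*

- *(a) $|S_t|\le M$ and $a_t,b_t\ge2^{t/2}/M$ for $0\le t\le h$.*
- *(b) Every slip $(t,t')$ with $t'\le h-M$ satisfies $t'-t\ge2^{t/2}/M$.*
- *(c) $|a_t-2^{S_t-S_h}b_t|\le M$ for $0\le t\le h$.*

*Consequently, the strategy has at most $\log^*h+O(1)$ slips.*

*Proof.* Bounded heights are covered by enlarging $M$, so assume that $h$ is large.

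*Step 1: the size of the coordinates.* The greedy strategy drives both errors to zero [5]. For completeness, each greedy step multiplies $1-\alpha-\beta$ by $1+|\alpha-\beta|$, so the error pair converges to some $(x,x)$ with $x<1/2$. Either rule maps $(x,x)$ to a pair whose entries differ by $2x(1-x)$, so $x=0$.

By continuity and compactness, a word of bounded length takes each point of $K$ to a state with $a,b>4$. After that, each pair $AO$ at least doubles $\min(a,b)-2$, and one extra letter lowers $\min(a,b)$ by at most 1. Also,
$$\min(a,b)-1\le\log\frac1{\alpha+\beta}\le\min(a,b).\tag{5}$$
An optimal strategy therefore has $a_h,b_h\ge c2^{h/2}$.

By (1), $a_t\le2^{p_t}a_0$ and $a_h\le2^{p_h-p_t}a_t$, and similarly for $b$. These inequalities first give $p_h,q_h\ge h/2-C$, so that $|S_h|\le C$. They then give
$$c2^{p_t}\le a_t\le C2^{p_t},\qquad c2^{q_t}\le b_t\le C2^{q_t}.\tag{6}$$

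*Step 2: runs.* Since $b_t\ge c$ throughout, each $A$ lowers $b$ by at least $1-\eta(c)>0$. A run of $A$'s starting just after level $t$ thus has length at most $C2^t$, and the same holds for $O$'s. Hence any fixed number of initial runs has bounded total length. By (6), all states after a suitable fixed number of runs are reliable.

Let $t_2$ be the number of levels before the last run. By Lemma 1(2), there is a constant $t_1$ with two properties:

- every letter at a level $t\ge t_1$ is applied at a reliable state;
- every run that meets $(t_1,t_2]$ has length at most 2.

*Step 3: proof of (a).* Let $H\ge t_1$ be a large constant integer. Suppose that $S$ first reaches $H+3$ at a level $\tau\le t_2$. Let $\sigma<\tau$ be the last level with $S_\sigma=H$, so that $\sigma\ge t_1$. Levels $\sigma+1,\dots,\tau$ read $A(AO)^nAA$, which begins and ends with $AA$. By Step 2, $\lambda_\sigma=\lambda_{\tau+1}=O$.

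Lemma 1(1) now gives $a_{\sigma-1}<b_{\sigma-1}+4$. However, $S_{\sigma-1}=H+1$, so for large $H$, (6) gives $a_{\sigma-1}\ge2b_{\sigma-1}\ge b_{\sigma-1}+6$. This contradiction and its mirror image bound $|S_t|$ for $t\le t_2$. On the last run, $S$ moves monotonically to the bounded value $S_h$. With (6), this proves (a). In particular, every run has bounded length.

*Step 4: proof of (b).* Take $M>h-t_2$. A slip with $t>t_1$ and $t'\le h-M$ is flanked by opposite letters, by Step 2. Writing $t'-t=2n+1$, Lemma 1(1) gives
$$n>\min(a_{t-2},b_{t-2})-4\ge c2^{t/2}-4 .$$
Slips with bounded $t$ are covered by enlarging $M$.

*Step 5: proof of (c).* The last occurrence of $AO$ is within $C$ levels of the root. Change it to $OA$. By (1) and (2), this lowers the first coordinate by at most 1 and raises the second by at least $1-2\beta$, where $\beta$ is the Type II error before the pair. At each later level, the loss at most doubles and the gain is multiplied by at least $1-\beta_t$. By (a), the final gain is at least $1/2$ for large $h$. Optimality gives
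$$\alpha_h+\beta_h\le C\alpha_h+2^{-1/2}\beta_h .$$
Hence $a_h-b_h\le C$, and the mirror image gives $|a_h-b_h|\le C$.

Runs have bounded length, so $\ell_a$ and $\ell_b$ are bounded on every suffix. By (3),
$$a_h=2^{p_h-p_t}(a_t+O(1)),\qquad b_h=2^{q_h-q_t}(b_t+O(1)).$$
Subtracting and dividing by $2^{p_h-p_t}$ proves (c).

Finally, at most $M$ slips have $t'>h-M$. If $t<\tilde t$ are the starting levels of two of the others, then $\tilde t\ge2^{t/2}/M$ by (b). Thus $\tilde t/4\ge2^{t/4}$ once $t$ exceeds a constant. This allows at most $\log^*h+O(1)$ slips. ∎

We record one consequence of (a). Suppose that the same word satisfies (a) from two initial values $a_0<a_0'$. Each $A$ doubles the difference of the first coordinates. An $O$ applied after level $i$ multiplies it by at least $1-2^{-2^{i/2}/M}$, and the infinite product of these factors is positive. Therefore
$$a_t'-a_t\ge c\,2^{t/2}(a_0'-a_0).\tag{7}$$

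Next we show that late slips require exceptional sensors.

**Theorem 2.** *Fix $\beta_0\in(0,1)$. For all $\alpha_0\in(0,1-\beta_0)$ outside a set of Hausdorff dimension zero, the number of slips in an $h$-optimal strategy is bounded independently of $h$.*

*Proof.* It suffices to treat a compact segment $K$ on which $\beta_0$ is fixed. Suppose that the number of slips is unbounded at a point of $K$. By (b), for infinitely many $t$, some optimal strategy continues after level $t$ with $(AO)^n$ or $(OA)^n$, where $n\ge c2^{t/2}$. By symmetry, consider the first case.

For this block, $\ell_a=1-2^{-n}$ and $\ell_b=2-2^{1-n}$. By (a), $E_a$ and $E_b$ are $O(2^{-c2^{t/2}})$. Apply (c) at level $t+2n$ and divide by $2^n$. We obtain
$$|(a_t-1)-2^r(b_t-2)|\le C2^{-c2^{t/2}}$$
for an integer $r$ with $|r|\le2M$.

The first $t$ letters determine $b_t$. Given those letters and $r$, inequality (7) confines $a_0$ to an interval of length $O(2^{-c2^{t/2}})$. There are $O(2^t)$ such intervals for each $t$, and every exceptional point lies in one of them for infinitely many $t$. The claim follows because $\sum_t2^t\,2^{-\theta c2^{t/2}}<\infty$ for every $\theta>0$. ∎

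### C. Solving Bellman's Equations

Between slips, a strategy spells out the digits of the integer $X$ in (4). Property (c) nearly determines this integer, which leaves very few branches to explore.

**Theorem 3.** *For every compact $K\subset\mathcal U$, there is an algorithm that, given $(\alpha_0,\beta_0)\in K$ and $h$, finds all $h$-optimal strategies using $h\,2^{O(\log^*h)}$ arithmetic operations and comparisons on real numbers.*

*Proof.* We may assume $h>M$. Fix an integer $m\in[-M,M]$, which is a guess for $S_h$. Call a word *admissible* if each of its slips satisfies $t'-t\ge2^{t/2}/M$ and, at each of its levels,
$$|S_t|\le M,\qquad a_t,b_t\ge2^{\lfloor t/2\rfloor}/M,\qquad |a_t-2^{S_t-m}b_t|\le M.\tag{8}$$
Prefixes of admissible words are admissible. The algorithm is as follows.

1. For each $m$, generate the admissible words level by level, up to length $h-M$.
2. Extend each word of length $h-M$ in all $2^M$ ways.
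3. Return the extensions with the smallest $\alpha_h+\beta_h$.

By Theorem 1, no optimal strategy is lost.

Testing a one-letter extension takes $O(1)$ operations if we store the error pair, the value of $S_t$, the last repetition, and a pointer to the parent word. No logarithms are needed. The second condition in (8) says that $\alpha_t^M,\beta_t^M\le2^{-2^{\lfloor t/2\rfloor}}$, and this threshold is updated by squaring. The third compares a ratio of bounded powers of $\alpha_t$ and $\beta_t$ with constants.

It remains to count the admissible words. Let $\tau_0$ be a large constant and put $\tau_{k+1}=\lfloor2^{\tau_k/3}\rfloor$. We claim that an admissible word of length $\tau_k$ has $O(1)$ admissible extensions of any given length up to $\tau_{k+1}$.

The added part is too short to contain a slip. It therefore has the form $xvy$, with $v\in\mathcal Z^n$ and $|x|,|y|\le1$. Fix $x$ and $y$, and let $(a,b)$ be the state after $x$. By (8),
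$$2^nE_a(v),\ 2^nE_b(v)\ \le\ 2^{\tau_{k+1}+1}\,2^{-c2^{\tau_k/2}}\le1 .$$
By (3) and (4), the state after $v$ is
$$\big(2^n(a-1)-X+O(1),\ \ 2^n(b-2)+X+O(1)\big).$$
The value $r=S_t-m$ at that level does not depend on $v$. The last condition in (8) thus confines $(1+2^r)X$ to an interval of bounded length. Since $X$ determines $v$, the claim follows.

The sequence $\tau_k$ passes $h$ after $O(1+\log^*h)$ terms. Hence there are $2^{O(\log^*h)}$ admissible words of each length. ∎

*Remark*: Theorem 3 counts operations on exact real numbers. By (1), a rounding error in $a$ or $b$ at most doubles at each level. With $M$ replaced by $2M$, the same algorithm can therefore be run in floating point with $O(h+\log(1/\epsilon))$ bits. It then finds a strategy whose error probability is within a factor $1+\epsilon$ of the minimum.

We can also count the strategies that appear in the solution as the sensors vary.

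**Theorem 4.** *If the compact set $K\subset\mathcal U$ has nonempty interior, then the number of strategies that are $h$-optimal at some point of $K$ is $\Theta(2^{h/2})$.*

*Proof.* For the lower bound, take a segment in $K$ on which $\beta_0$ is fixed. If one strategy is optimal at both $a_0$ and $a_0'$, then (c) with $t=h$ gives $|a_h-a_h'|\le2M$. By (7), $|a_0-a_0'|\le C2^{-h/2}$. Covering the segment therefore requires at least $c2^{h/2}$ strategies.

For the upper bound, it suffices to count words of length $L=h-M$ whose slips all satisfy $t'-t\ge2^{t/2}/M$. A word is determined by its first letter and its set of repetitions. Fix its slips $(t_i,t_i')$, $1\le i\le D$. The other repetitions lie in the $D+1$ stretches outside these intervals. In each stretch their parity is prescribed, apart from one free choice when $D=0$. So the number of words with these slips is at most
$$8\cdot2^{L/2}\prod_{i=1}^D2^{\,1-(t_i'-t_i)/2}.$$
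Summing over all sets of slips gives at most $8\cdot2^{L/2}\prod\big(1+2^{1-(t'-t)/2}\big)$. This product runs over all pairs with $t\ge1$ and $t'-t\ge2^{t/2}/M$, and it converges. ∎

### D. Sharpness of the Iterated Logarithm

We now construct sensors that force slips as often as Theorem 1 permits. In this subsection the implied constants are absolute. For a state $s=(a,b)$, put
$$z=b-a,\qquad L_0=\frac{a+b-3}{2},\qquad L_1=\frac{2a+b-4}{3}=L_0-\frac{z-1}{6}.$$
Write $sv$ for the state reached by applying $v$ at $s$, and define the normalized value function
$$V_n(s)=2^{-n}\max_{|w|=2n}\ \log\frac1{\alpha(w)+\beta(w)} .$$
If $|v|=2k\le2n$, then $V_n(s)\ge2^{-k}V_{n-k}(sv)$. Equality holds when some optimal strategy begins with $v$.

**Lemma 2.** *Let $|z|\le3$ and $n\ge1$, and let $b$ be sufficiently large. Then*
$$V_n\ge L_0\quad\text{if }|z|\le1,\qquad V_n\ge L_1-2^{-n}\quad\text{if }1\le z\le\tfrac52 .$$
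*Moreover, if $w$ is $2n$-optimal, the following bounds hold up to an error $O(\beta+2^{-n})$.*

| Beginning of $w$ | Upper bound on $V_n$ |
|---|---|
| arbitrary | $\min(L_0,L_1)$ |
| $O$ | $L_0-z/6$ |
| $AA$ or $OO$ | $L_0-1/8$ |
| $AAA$ or $AAOA$ | $L_0-3/16$ |

*Proof.* For the lower bounds, let $\hat a,\hat b$ be the values in (3) with the nonnegative terms $E_a,E_b$ omitted. For a word in $\mathcal Z^n$, (4) gives
$$\hat a+\hat b=2^{n+1}L_0+3,\qquad \hat b-\hat a=2^n(z-1)+1+2X,\qquad 0\le X<2^n .$$
If $|z|\le1$, some $X$ gives $|\hat b-\hat a|\le1$, and then $\min(\hat a,\hat b)\ge2^nL_0+1$. For a word in $A\mathcal Z^{n-1}O$, we have
$$2\hat a+\hat b=3\cdot2^nL_1+4,\qquad \hat b-\hat a=2^n(z-\tfrac52)+4+3X,\qquad 0\le X<2^{n-1}.$$
If $1\le z\le\frac52$, some $X$ gives $1\le\hat b-\hat a\le4$, and then $\min(\hat a,\hat b)\ge2^nL_1$. Both lower bounds follow from (5).

For the upper bounds, comparison with $(AO)^n$ gives $a(w),b(w)\ge2^n(b-5)$. For $b>13$, this forces $w$ to contain $n$ letters of each kind. It then forces both coordinates to stay at least $b-5$ throughout. Hence $E_a\le32\beta\,\ell_a$ and $\ell_a-E_a\le8$, so $E_a=O(\beta)$. Likewise $E_b=O(\beta)$. Bounding a minimum by a weighted average, we get, for $d=0,1$,
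$$V_n\le\frac{2^da+b-(2^d\ell_a+\ell_b)}{2^d+1}+O(\beta).\tag{9}$$

View $w$ as a lattice path from $(-d,0)$. At $(p,q)$, the letter $A$ increases $p$ at cost $2^{-q}$, and the letter $O$ increases $q$ at cost $2^{-p}$. The total cost is $2^d\ell_a+\ell_b$. We use the standard reduced-cost argument for shortest paths, with the potential
$$\Phi(p,q)=(3+|p-q|)\,2^{-\max(p,q)}.$$
The cost of a step plus the change in $\Phi$ is zero if the step starts on the diagonal or moves toward it. If the step moves away from the diagonal, starting at distance $k\ge1$, this quantity equals
$$2^{-\max(p,q)}\,(2^k-1-k/2)>0 .$$
Let $R_d$ be the sum of these quantities. Telescoping gives $2^d\ell_a+\ell_b=(3+d)(1-2^{-n})+R_d$. Thus (9) becomes
$$V_n\le L_d-\frac{R_d}{2^d+1}+O(\beta+2^{-n}).$$
An initial $O$ gives $R_1\ge\frac12$, and $L_1-\frac16=L_0-z/6$. An initial $AA$ or $OO$ gives $R_0\ge\frac14$. An initial $AAA$ gives $R_0\ge\frac34$, and an initial $AAOA$ gives $R_0\ge\frac38$. ∎

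These bounds leave ties at $z=7/4$ and at $z=0$. The next lemma shows that the corrections break the ties, at orders $\beta$ and $\beta^2$ respectively.

**Lemma 3.** *There are constants $b_*,n_*$ with the following property. Let $s$ be a state with $b\ge b_*$ and $|z|\le3$, and let $w$ be $2n$-optimal at $s$.*

1. *If $n\ge n_*$ and $\frac25\le z\le\frac32$, then $w$ begins with $AO$.*
2. *If $n\ge3b$ and $1-z(sAAOO)\in[\beta,4\beta]$, then $w$ begins with $AAOO$.*
3. *If $n\ge3b$ and $z(sOAAO)-1\in[\beta^2,4\beta^2]$, then $w$ begins with $OAAO$.*

*Proof.* 1) Lemma 2 gives $V_n\ge L_0-\max(z-1,0)/6-2^{-n}$. Up to $O(\beta+2^{-n})$, an initial $O$ falls short of this by at least $1/15$, and an initial $AA$ by at least $1/24$.

2) Since $z(sAAOO)=4z-6+O(\beta)$, we have $z=\frac74+O(\beta)$. Hence $V_n\ge L_0-\frac18-O(\beta)$, and Lemma 2 leaves only the beginnings $AO$ and $AAOO$.

Suppose that $w$ begins with $AO$. The state $sAO$ has $z=\frac52+O(\beta)$, and its error probabilities are $O(\beta^2)$. Lemma 2 and (1) give
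$$V_n(s)\le\tfrac12L_1(sAO)+O(\beta^2)=L_1(s)+\tfrac13\eta(b)+O(\beta^2).$$
On the other hand, the coordinates of $s'=sAAOO$ are at least $4a-2$ and $4(b-2+2\eta(b))$. By hypothesis, $L_0(s')\ge L_1(s')-\frac23\beta$. Therefore
$$V_n(s)\ge\tfrac14L_0(s')\ge L_1(s)+\tfrac23\eta(b)-\tfrac16\beta .$$
Since $\eta(b)>0.72\beta$, these two bounds conflict for small $\beta$.

3) The error pair at $s'=sOAAO$ is
$$\alpha'=32\alpha^4(1-\alpha/2)^4\big(1+O(\beta^4)\big),\qquad \beta'=16\beta^4\big(1-3\beta^2+O(\beta^4)\big).$$
The hypothesis implies $\alpha'/\beta'=2+O(\beta^2)$. Hence $\alpha(1-\alpha/2)=\beta(1+O(\beta^2))$, that is,
$$\alpha=\beta+\beta^2/2+O(\beta^3).$$
In particular $z=O(\beta)$, so Lemma 2 excludes the beginnings $AA$ and $OO$. We also have $z(sOA)=1+O(\beta)$ and $z(sAO)=-1+O(\beta)$. By part 1 and its mirror image, $w$ begins with $OAAO$ or $AOOA$.

The error pair $(\alpha'',\beta'')$ at $s''=sAOOA$ is given by the mirror formulas, so
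$$\frac{\alpha'\beta'}{\alpha''\beta''}=\Big(\frac{1-\alpha/2}{1-\beta/2}\Big)^4\,\frac{1-3\beta^2}{1-3\alpha^2}\,\big(1+O(\beta^4)\big)=1-\beta^2+O(\beta^3).$$
Thus $L_0(s')-L_0(s'')=\kappa\beta^2+O(\beta^3)$. Since $2^{-n}\le\beta^3$, Lemma 2 gives
$$V_{n-2}(s')\ge L_0(s')-\tfrac23\beta^2-O(\beta^3),\qquad V_{n-2}(s'')\le L_0(s'')+O(\beta^3).$$
Because $\kappa>\frac23$, the beginning $OAAO$ is strictly better for small $\beta$. ∎

**Theorem 5.** *For every sufficiently small $\beta_0>0$, there are $\alpha_0\in[\beta_0/2,2\beta_0]$ and a constant $C$ such that, for every even $h$, every $h$-optimal strategy has at least $\log^*h-C$ slips.*

*Proof.* Fix a large $b_0$. We build an infinite word
$$OAAO\,(AO)^{k_1}\ \ AAOO\,(AO)^{k_2}\ \ OAAO\,(AO)^{k_3}\ \ AAOO\,(AO)^{k_4}\cdots\tag{10}$$
in stages, together with nested compact intervals of values of $a_0$. For a fixed prefix, $b$ does not depend on $a_0$, and $z$ is a continuous decreasing function of $a_0$.

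As $a_0$ ranges over the current interval, $z$ will range exactly over $[-0.1,0.1]$ at the start of each odd stage, and over $[1.7,1.8]$ at the start of each even stage. The first interval is $[b_0-0.1,\,b_0+0.1]$.

Let $b$ and $\beta$ refer to the start of a stage. We always have $b\ge b_0$. After the first four letters of the stage, both error probabilities are $O(\beta^4)$, and further pairs $AO$ decrease them. By (1), each such pair replaces $z-1$ by $2(z-1)+O(\beta^4)$. Hence $k$ such pairs replace $z-1$ by
$$2^k\big(z-1+O(\beta^4)\big).\tag{11}$$

*Odd stage.* The word $OAAO$ takes $z$ to $4z+1+O(\beta)$. Shrink the interval so that the new value of $z-1$ ranges over $[\beta^2,4\beta^2]$. Choose $k$ with $\frac14<2^k\beta^2\le\frac12$. By (11), the range of $z$ after $k$ further pairs contains $[1.7,1.8]$. Shrink the interval to obtain exactly this range. Then $z\in[0.99,1.41]$ at the start of each of the $k$ pairs.

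*Even stage.* The word $AAOO$ takes $z$ to $4z-6+O(\beta)$. Shrink the interval so that the new value of $1-z$ ranges over $[\beta,4\beta]$. Choose $k$ with $\frac13<2^k\beta\le\frac23$. By (11), the range of $z$ after $k$ further pairs contains $[-0.1,0.1]$. Shrink the interval to obtain exactly this range. Then $z\in[0.44,1.01]$ at the start of each of the $k$ pairs.

Let $a_0$ lie in all the intervals, and let $h$ be even. Suppose that an $h$-optimal strategy agrees with (10) up to the start of a stage, and that at least $6b$ levels remain. Part 2 or part 3 of Lemma 3 forces the first four letters of the stage. Since $k\le2b$, at least $n_*$ pairs of levels remain throughout the stage, so part 1 forces the rest.

If the stage starts after $T$ levels, then $b\le2^{T/2}b_0$, and the stage has length at most $4+4b\le6b$. Once $T$ exceeds a constant depending on $b_0$, we have $T+6b\le2^T$. The stage is then forced whenever $2^T\le h$, and it ends by level $2^T$. So at least $\log^*h-C$ stages are forced.

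The repetitions in (10) occur in the order $AA,AA,OO,OO,AA,AA,\dots$. Each stage therefore starts a slip that is completed in the next stage, which proves the theorem. ∎

## IV. Concluding Remarks

For fixed sensors, the pairing assumed in [8] describes every optimal strategy apart from at most $\log^*h+O(1)$ single letters. This bound is attained by some sensors at all even heights. The structure reduces the exact solution of Bellman's equations to a nearly linear number of real arithmetic operations.

Our constants are uniform only on compact subsets of $\mathcal U$, so the results do not cover sensors whose quality deteriorates as the tree grows. We also do not know whether the factor $2^{O(\log^*h)}$ in Theorem 3 can be removed. A further question is whether slips remain as rare in $M$-ary relay trees, where there are more threshold rules to combine.

## References

[1] R. R. Tenney and N. R. Sandell, "Detection with distributed sensors," *IEEE Trans. Aerosp. Electron. Syst.*, vol. AES-17, no. 4, pp. 501–510, 1981.

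[2] Z. B. Tang, K. R. Pattipati, and D. L. Kleinman, "Optimization of detection networks: Part I—Tandem structures," *IEEE Trans. Syst., Man, Cybern.*, vol. 21, no. 5, pp. 1044–1059, 1991.

[3] Z. B. Tang, K. R. Pattipati, and D. L. Kleinman, "Optimization of detection networks: Part II—Tree structures," *IEEE Trans. Syst., Man, Cybern.*, vol. 23, no. 1, pp. 211–221, 1993.

[4] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "Data fusion trees for detection: Does architecture matter?" *IEEE Trans. Inform. Theory*, vol. 54, no. 9, pp. 4155–4168, 2008.

[5] J. A. Gubner, E. K. P. Chong, and L. L. Scharf, "Aggregation and compression of distributed binary decisions in a wireless sensor network," in *Proc. 48th IEEE Conf. Decision and Control*, 2009, pp. 909–913.

[6] Z. Zhang, A. Pezeshki, W. Moran, S. D. Howard, and E. K. P. Chong, "Error probability bounds for balanced binary relay trees," *IEEE Trans. Inform. Theory*, vol. 58, no. 6, pp. 3548–3563, 2012.

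[7] Y. Kanoria and A. Montanari, "Subexponential convergence for information aggregation on regular trees," in *Proc. 50th IEEE Conf. Decision and Control*, 2011, pp. 5317–5322.

[8] Z. Zhang, E. K. P. Chong, A. Pezeshki, W. Moran, and S. D. Howard, "Submodularity and optimality of fusion rules in balanced binary relay trees," in *Proc. 51st IEEE Conf. Decision and Control*, 2012; arXiv:1210.4507.

[9] C. Schürch, "A partial order for the synthesized channels of a polar code," in *Proc. IEEE Int. Symp. Inform. Theory*, 2016, pp. 220–224.

[10] M. Bardet, V. Drăgoi, A. Otmani, and J.-P. Tillich, "Algebraic properties of polar codes from a new polynomial formalism," in *Proc. IEEE Int. Symp. Inform. Theory*, 2016, pp. 230–234.

[11] W. Wu and P. H. Siegel, "Generalized partial orders for polar code bit-channels," *IEEE Trans. Inform. Theory*, vol. 65, no. 11, pp. 7114–7130, 2019.

[12] V. Drăgoi and V. Beiu, "Studying the binary erasure polarization subchannels using network reliability," *IEEE Commun. Lett.*, vol. 24, no. 1, pp. 62–66, 2020.

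[13] H.-P. Wang and V.-F. Drăgoi, "Fast methods for ranking synthetic BECs," arXiv:2304.11781, 2023.
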